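# TREE-G Forests: Nested Subsets Simulating Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

TREE-G is a decision tree for graphs whose splits communicate through vertex subsets, each cut out of an earlier one by a threshold. A graph neural network instead keeps a real vector at every vertex. We ask how much the subsets lose, and show that on dense random graphs with hidden cliques they lose nothing. Given vertex features that are pure noise, TREE-G forests whose size is independent of the graph approximate every fixed Lipschitz message-passing network. Forests with walks of length at most $D$ have exactly the power of such networks supplied with closed-walk counts up to length $D$. We derive their optimal error for labeling the clique vertices. As cliques of size $\kappa\sqrt n$ become rare, this error vanishes if and only if $\kappa^2\exp(1+\frac12\sum_{j=3}^D\kappa^{2j-2})>1$. For $D\le2$ this is the message-passing threshold $\sqrt{n/e}$, and for $D\ge3$ it is strictly lower.

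## 1 Introduction

Decision trees are valued because each of their decisions is a single comparison. TREE-G (Bechler-Speicher, Globerson and Gilad-Bachrach 2024) keeps this property on graphs. A split propagates one feature along walks that start in a vertex subset, compares the result with a threshold, and cuts that subset in two. Later splits may point to either half. Its authors report that ensembles of these trees compete with Graph Neural Networks (GNNs). They also exhibit two graphs that TREE-G separates and message passing does not.

Here we study the opposite direction: can an ensemble of these trees compute what a GNN computes? There is reason to doubt it. Along a chain of pointers the subsets only shrink. A vertex that fails one test sends no further messages, and a vertex that passes cannot report its margin. Different trees share no subsets. All of this should hurt most when evidence is faint and must be accumulated over many rounds. We therefore pose the question for cliques of size $\Theta(\sqrt n)$ hidden in a random graph, a standard example of a faint substructure.

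The key idea is that a dense graph has an echo. If every vertex broadcasts a private random number and the subset is cut according to what is received, then the next message returns to each vertex a multiple of its own number. The one threshold of a split thus acts as a private random threshold at every vertex. Survival under random thresholds can be decoded into an unbiased estimate of a function of the past messages. Averaging over trees then removes the noise.

**Our contributions** are as follows. (1) We characterize what TREE-G forests of fixed size compute on these graphs, and show that this includes message passing. (2) We determine their optimal labeling error exactly. It equals that of message passing for walks of length at most two and is strictly smaller for longer walks. (3) We show that pointers are necessary for reaching the message-passing threshold, and that fair coins suffice as features for passing it.

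## 2 Related Work

**Trees on Graphs.** The iterated decision trees of Pluska et al. (2024) express two-variable counting logic. They may store and recombine Boolean combinations of earlier tests, which TREE-G cannot do. Random features are known to strengthen GNNs (Abboud et al. 2021; Sato, Yamada and Kashima 2021). They serve there as identifiers. Here they serve as dither, a classical device in quantization (Schuchman 1964).

**Hidden Cliques.** The algorithms closest to a pointer chain are the iterated degree filters of Feige and Ron (2010) and of Dekel, Gurel-Gurevich and Peres (2011). The latter find a single clique of size $1.261\sqrt n$. Deshpande and Montanari (2015) reach $\sqrt{n/e}$ with real-valued messages. Any constant is attainable in sufficiently large polynomial time (Alon, Krivelevich and Sudakov 1998), and Kunisky and Mao (2026) obtain improved algorithms from patterns of higher treewidth. It is therefore known that cyclic patterns help. Our results concern what nested thresholds can express, and we claim no record in running time.

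**State Evolution.** Our Gaussian limit adapts the diagram method of Jones and Pesenti (2024), which follows Bayati, Lelarge and Montanari (2015). We add the planted cliques and retain cycles at their own scale. The echo is the Onsager term of this literature, and our operator notation is close to that of Yang (2020). The lower bound follows the optimality theory of first-order methods (Celentano, Montanari and Wu 2020). The main new step is the simulation, which uses the Onsager term instead of cancelling it.

## 3 TREE-G on Graphs with Hidden Cliques

### 3.1 Preliminaries

Fix $\kappa>0$ and $\varepsilon\in(0,1)$. The graph has a vertex set $V$ of size $n$ and $\lfloor\varepsilon\sqrt n/\kappa\rfloor$ disjoint cliques. Independently of the others, each vertex joins any given clique with probability $\kappa/\sqrt n$, and joins none with the remaining probability. Pairs that are not in a common clique are adjacent independently with probability $1/2$. The label $N_v\in\{0,1\}$ records whether $v$ joined a clique.

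TREE-G accepts weighted adjacency matrices. As is usual for hidden cliques, we take $A_{uv}=1$ for edges, $A_{uv}=-1$ for non-edges, and $A_{vv}=0$. Write $\bar A=A/\sqrt n$ and $\|x\|_n^2=\frac1n\sum_vx_v^2$.

Each vertex has a *seed* $U_v$, a sequence of standard normal variables. These are independent of one another and of the graph. A *seed function* is a square-integrable function of finitely many seed coordinates.

### 3.2 Splits and Subsets

We use TREE-G for vertex labeling. A split-node has a walk length $d$, a feature $f$, a threshold $\theta$ and a subset $S$. The subset is $V$, or is obtained through a pointer to an ancestor. The node evaluates one of
$$\phi(v)=\big(A^d(1_Sf)\big)_v\quad\text{(source walks)},\qquad \phi(v)=(A^d)_{vv}1_S(v)f(v)\quad\text{(cycle walks)}.$$
It routes $v$ according to whether $\phi(v)>\theta$. It also generates $S\cap\{\phi>\theta\}$ and $S\cap\{\phi\le\theta\}$ for its descendants. The *score* of $v$ in a forest is the sum of the leaf values that $v$ reaches.

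### 3.3 Models of Fixed Size

Let $D\ge1$. A *$D$-forest* has walk lengths at most $D$, and its shape, pointers and leaf values do not depend on $n$. Its features and thresholds have the form
$$f(v)=g(U_v)+n^{-1/2}\tilde g(U_v),\qquad\theta=n^{d/2}(s+n^{-1/2}\tilde s),$$
for seed functions $g,\tilde g$ and constants $s,\tilde s$. The features are thus pure noise, with a law chosen along with the forest. Source splits with $d\ge1$ must have $s\ne0$, so that they do not magnify a message sent by $o(n)$ vertices.

Let $\nu_d$ be the $(d/2)$-th Catalan number for even $d$, and zero for odd $d$. The normalized closed-walk counts are
$$\zeta_d(v)=n^{-(d-1)/2}\big((A^d)_{vv}-\nu_dn^{d/2}\big).$$
A *$D$-network* starts from a vector $x^0_v$ consisting of finitely many seed coordinates and $\zeta_3(v),\dots,\zeta_D(v)$. It applies finitely many layers
$$x^{t+1}_v=\psi_t\big(x^t_v,(\bar Ax^t)_v\big)$$
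and outputs a scalar. The maps $\psi_t$ are Lipschitz and independent of $n$. For $D\le2$ there are no closed-walk inputs, and we call the network *plain*.

## 4 Theoretical Properties of TREE-G Forests

All proofs are in the Appendix. We begin with the characterization.

**Theorem 4.1.** *For every $D$-network with output $x$ and every $\delta>0$, there is a $D$-forest whose score $x'$ satisfies $\|x-x'\|_n<\delta$ with probability tending to one. Every pointer in this forest goes to the parent node, and its source walks have length at most one. Conversely, every $D$-forest is approximated in the same sense by $D$-networks.*

Next we turn to prediction. A forest predicts $N_v=1$ when its score is positive. Its *error* is the limit, as $n\to\infty$, of the average of its false positive and false negative rates. Let $\operatorname{err}_D(\kappa,\varepsilon)$ be the infimum over all $D$-forests. With $G$ standard normal and $\bar\Phi(x)=\mathbb P(G>x)$, put
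$$\Gamma_D=\frac12\sum_{j=3}^D\kappa^{2j-2},\qquad \Psi_\varepsilon(s)=\mathbb E\,\frac{L_s^2}{1-\varepsilon+\varepsilon L_s},\qquad L_s=e^{\sqrt sG-s/2}.$$

**Theorem 4.2.** *Let $y_*$ be the least nonnegative solution of $y=\kappa^2\Psi_\varepsilon(y+\Gamma_D)$. Then*
$$\operatorname{err}_D(\kappa,\varepsilon)=\bar\Phi\Big(\tfrac12\sqrt{y_*+\Gamma_D}\Big).$$
*The infimum of the error over plain networks, with outputs in $[0,1]$ read as probabilities of predicting $1$, is $\operatorname{err}_1=\operatorname{err}_2$. It is strictly larger than $\operatorname{err}_3$ for all $\kappa$ and $\varepsilon$.*

When the cliques become rare, this gives a sharp threshold.

**Corollary 4.3.** *Let $\kappa_D$ be the positive solution of $\kappa^2e^{1+\Gamma_D}=1$. If $\kappa>\kappa_D$, then $\operatorname{err}_D(\kappa,\varepsilon)\to0$ as $\varepsilon\to0$. If $\kappa\le\kappa_D$, then $\operatorname{err}_D(\kappa,\varepsilon)>0.29$ for every $\varepsilon$.*

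| Model | Threshold for $\kappa$ |
|---|---|
| Plain networks | $e^{-1/2}\approx0.607$ |
| Forests, $D=1,2$ | $e^{-1/2}\approx0.607$ |
| Forests, $D=3$ | $\approx0.589$ |
| Forests, $D=4$ | $\approx0.583$ |
| Forests, $D\to\infty$ | $\approx0.581$ |

The next lemma shows that long walks cannot replace the pointers.

**Lemma 4.4.** *A $D$-forest whose splits all use $S=V$ has error at least $\bar\Phi\big(\frac12(\Gamma_D+\sum_{d=1}^D\kappa^{2d})^{1/2}\big)$. For $\kappa<1$ this is bounded away from zero, uniformly in $D$ and $\varepsilon$.*

Finally, the simulation tailors the law of its noise features to the network. Such tailoring is not needed to reach, or to pass, the message-passing threshold.

**Theorem 4.5.** *Allow only the constant $1$ and independent fair coins as features. The optimal error of $1$-forests still tends to zero as $\varepsilon\to0$ for every $\kappa>e^{-1/2}$. There is $\kappa'<e^{-1/2}$ such that the same holds for $3$-forests whenever $\kappa>\kappa'$.*

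This theorem has a different proof. Each Taylor coefficient of a degree filter is a polynomial in the number of rounds. The trees of a forest can extrapolate that polynomial to $-1$ rounds, which yields the sum over all rooted trees of a given size.

## 5 Conclusion

On dense random graphs with hidden cliques, shrinking subsets are as good a memory as real vertex states, once noise features and ensembles are allowed. Cycle walks then give TREE-G an advantage over plain message passing, which we computed exactly. These results concern expressive power: the forests may be very large, and we do not show that greedy training finds them. The lower bounds apply to the fixed-size models of Section 3.3. Since $n\to\infty$ precedes $\varepsilon\to0$, the case of one planted clique is not covered.

## Appendix A: The Large-Graph Limit

### A.1 Diagrams

A *diagram* $H$ is a finite rooted simple graph with a bounded seed function $g_\alpha$ at each vertex $\alpha$. Let $b(H)$ count its non-root vertices. Let $c(H)$ count its *loose* components, those that miss the root. Define
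$$X_H(v)=n^{-(b(H)+c(H))/2}\sum_\varphi\ \prod_{\alpha\beta\in E(H)}A_{\varphi(\alpha)\varphi(\beta)}\prod_\alpha g_\alpha(U_{\varphi(\alpha)}),$$
where $\varphi$ ranges over injections into $V$ that send the root to $v$.

A *branch* is a connected diagram, with root function $1$, that remains nonempty and connected when the root is deleted. A connected diagram consists of a root function and branches joined at the root. We write $B\vee H$ for adding a branch and $H-B$ for removing one. The branch $J^+$ is obtained from a connected diagram $J$ by attaching a new root to the old one. The branch $C_j$ is the $j$-cycle with all functions equal to $1$.

Write $x\simeq y$ if $x(v)-y(v)\to0$ in every $L^p$, $p<\infty$.

**Lemma A.1.**

(a) *Every moment of $X_H(v)$ is bounded in $n$.*

(b) *For connected $J$, the average $\bar X_J=\frac1n\sum_uX_J(u)$ converges in every $L^p$ to a constant $\mu_J$, and $X_{H\sqcup J}\simeq\mu_JX_H$.*

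(c) *There are constants $\gamma(B,B')$ such that, for every branch $B$ and connected $H$,*
$$X_BX_H\simeq X_{B\vee H}+\sum_{B'\text{ branch of }H}\gamma(B,B')X_{H-B'}.$$
*Moreover, $\gamma(C_i,C_j)$ is $2$ if $i=j$ and $0$ otherwise.*

(d) *For connected $H$,*
$$\bar AX_H\simeq X_{H^+}+\sum_{J^+\text{ branch of }H}\mu_{H-J^+}X_J.$$

(e) *For $d\ge3$, the vector $\zeta_d-X_{C_d}$ is $\simeq$ an affine combination of $X_{C_3},\dots,X_{C_{d-1}}$.*

*Proof.* (a) For a simple graph $F$ on vertices of $V$, the expectation of $\prod_{uv\in F}A_{uv}$ is the probability that each nontrivial component lies in a planted clique. This is $O(n^{-\operatorname{rk}F/2})$, where the rank is the number of vertices minus the number of components.

Expand $X_H(v)^p$ and fix how the $p$ injections overlap. Suppose they use $q$ vertices other than $v$, of which $q_1$ are used once. Then $2q-q_1\le pb(H)$. Let $F$ be the graph, on all used vertices, of edges with odd multiplicity. A component of $F$ containing only once-used non-root vertices is a loose component of one copy of $H$. Hence $\operatorname{rk}F\ge q_1-pc(H)$. The pattern contributes
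$$O\big(n^{q-\operatorname{rk}F/2-p(b(H)+c(H))/2}\big)=O(1).$$

(b) Expand $X_H\bar X_J$ according to the partial matching $\pi$ between vertices of $H$ and $J$ that have the same image. Let $H_\pi$ result from identifying matched vertices, multiplying their functions, and deleting doubled edges. The term of $\pi$ is
$$n^{(c(H_\pi)-c(H)-1-|\pi|)/2}X_{H_\pi}.$$
If $\pi\neq\emptyset$, each loose component of $H_\pi$ contains a matched vertex or is a loose component of $H$. The exponent is then negative. So $X_H\bar X_J\simeq X_{H\sqcup J}$.

Applying this twice gives $\bar X_J^2\simeq X_{\bullet\sqcup J\sqcup J}$, where $\bullet$ is a bare root. Terms on disjoint vertex sets are independent, so $\operatorname{Var}\bar X_J\to0$. The mean converges by the first sentence of (a), and (a) upgrades the convergence to every $L^p$.

(c) Now the roots are identified and $\pi$ matches non-root vertices. Its term is $n^{(c(H_\pi)-|\pi|)/2}X_{H_\pi}$. Every loose component contains a matched vertex. The term therefore survives only if the root and the matched vertices lie in pairwise distinct components.

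Suppose $\pi$ meets two branches of $H$. Take a shortest root-avoiding path in $B$ between vertices matched into different branches. None of its edges is doubled, so the term vanishes.

Suppose a surviving $\pi$ meets just one branch $B'$. Every non-root vertex of $B$ or $B'$ is connected in $H_\pi$ to a matched vertex. The root component is thus $H-B'$. By (b), the loose components contribute a constant depending only on $B,B',\pi$. Summing these constants defines $\gamma(B,B')$.

For two cycles and $\pi\ne\emptyset$, an unmatched arc or an undoubled edge would connect two vertices that must be separated. So $\pi$ must be one of the two rooted isomorphisms.

(d) In $n^{-1/2}\sum_uA_{vu}X_H(u)$, the injections that miss $v$ give $X_{H^+}(v)$. Those sending a non-root vertex $\alpha$ to $v$ give $n^{(c(H_\alpha)-1)/2}X_{H_\alpha}(v)$. Here $H_\alpha$ is obtained by toggling the edge between $\alpha$ and the root, and rerooting at $\alpha$. This term survives only when the edge is a bridge of $H$, and then (b) applies.

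(e) Group the closed walks of length $d$ by their pattern of repeated vertices. A pattern contributes $n^{(b+c)/2}X_F$, where $F$ is the graph of odd-multiplicity edges on all visited vertices, $b=b(F)$ and $c=c(F)$.

Let $z$ be the cycle rank of $F$, so that $F$ has $b-c+z$ edges. The walk connects the components of $F$ using at least $c$ further edges, each at least twice. Thus $b+c\le d-z$, and patterns with $z\ge2$ are negligible.

All degrees in $F$ are even. If $z=0$, then $F$ is edgeless and $d$ is even. These terms are deterministic and sum to $\nu_dn^{d/2}+O(n^{d/2-1})$, the leading patterns being tours of plane trees. If $z=1$, then $F$ is a cycle together with isolated vertices. By (b), $X_F$ is $\simeq$ a constant or some $X_{C_j}$. Exactly one pattern has a cycle of length $d$. ∎

### A.2 The Gaussian Space

Write $\mathbb E_i$ for expectation given $N=i$, and $\langle f,h\rangle=\mathbb E[fh]$.

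**Lemma A.2.** *There are a label $N\sim\mathrm{Bernoulli}(\varepsilon)$, an independent seed $U$, variables $\xi=(\xi_3,\dots,\xi_D)$, a closed subspace $\mathcal H\subset L^2$, and bounded operators $Z,R$ on $\mathcal H$ with the following properties.*

1. *Given $N$, the seed, the variables $\xi_j\sim\mathcal N(N\kappa^{j-1},2)$, and the process $(Zf)_{f\in\mathcal H}$ are independent. The process is Gaussian, with mean $\kappa N\mathbb E_1f$ and covariance $\langle f,h\rangle$.*
2. *Put $\mathcal H_{-1}=0$ and $\mathcal H_t=L^2(\sigma(U,\xi,Z\mathcal H_{t-1}))$. Their union is dense in $\mathcal H$, and $R\mathcal H_t\subset\mathcal H_{t-1}$.*
3. *With $Z_0h=Zh-\kappa N\mathbb E_1h$, we have $\langle Rf,h\rangle=\mathbb E[fZ_0h]$. In particular, if $f$ is a function of $U,\xi,Zf_1,\dots,Zf_j$, then $Rf\in\operatorname{span}(f_1,\dots,f_j)$.*
4. *There is a notion of limit $x\Rightarrow f\in\mathcal H$ for random vectors in $\mathbb R^V$. It implies $\|x\|_n\to\|f\|$ in probability, and convergence in law at a random vertex, jointly with the label. It respects Lipschitz maps of finitely many vectors, and thresholding at a non-atom of the limit. Also,*
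$$x\Rightarrow f\quad\text{implies}\quad\bar Ax\Rightarrow\hat Af:=Zf+Rf.$$
*Seed functions converge to themselves, and $(\zeta_3,\dots,\zeta_D)$ converges to an invertible affine image $\hat\zeta$ of $\xi$.*

*The same holds for $\varepsilon=0$, with $N=0$ and all means zero.*

*Proof.* Lemma A.1(c) is the recursion defining Wick products with covariance $\gamma$. Hence, for connected $H$, the vector $X_H$ is $\simeq$ its root function times the Wick product of its branches. If the root function is $1$, direct computation gives
$$\mathbb E[X_H(v)\mid N_v]\to\prod_{B\text{ branch of }H}N_vm_B,\qquad m_B=\kappa^{b(B)}\prod_{\alpha\in B}\mathbb Eg_\alpha.$$
In particular $\gamma(B,B')=\lim\mathbb E_0[X_BX_{B'}]$, so $\gamma$ is positive semidefinite. The displayed limits are the expected Wick products of a Gaussian family with means $Nm_B$ and covariance $\gamma$. By the method of moments, the branches converge jointly to that family. They are independent of $U_v$. Let $\hat X_H$ be the resulting limit of $X_H(v)$.

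Define a class $\mathcal T$ of connected diagrams recursively: every branch is either $C_j$ with $3\le j\le D$, or $J^+$ with $J\in\mathcal T$. Let $\mathcal H$ be the closed span of their limits. Set $\xi_j=\hat X_{C_j}$ and $Z\hat X_J=\hat X_{J^+}$.

Given $N_v=0$, row $v$ of $A$ consists of independent signs, independent of the rest of the graph. This gives $\gamma(J^+,J'^+)=\langle\hat X_J,\hat X_{J'}\rangle$. Negating the row gives $\gamma(C_j,J^+)=0$. Also $m_{J^+}=\kappa\mathbb E_1\hat X_J$. Thus $\|Zf\|^2\le(1+\kappa^2)\|f\|^2$, so $Z$ extends to $\mathcal H$ and property 1 holds.

Polynomials are dense in $L^2$ of a finite Gaussian mixture. Hence $\mathcal H_t$ is the closed span of the diagrams in which the operation $+$ is nested at most $t$ times.

For a linear combination $P$ of diagrams in $\mathcal T$, parts (b) and (c) of Lemma A.1 give $\|P\|_n\to\|\hat P\|$ in probability. The matrix $A$ is a random sign matrix plus a block-diagonal matrix with entries in $[0,2]$. With probability tending to one, the first has norm at most $3\sqrt n$ and all blocks have size at most $2\kappa\sqrt n$. Then $\|\bar A\|\le3+4\kappa$. Consequently Lemma A.1(d) defines a bounded operator $\hat A$, and $R=\hat A-Z$ satisfies
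$$R\hat X_H=\sum_{J^+}\mu_{H-J^+}\hat X_J.$$
This completes property 2.

Differentiating a Wick product deletes a factor. Gaussian integration by parts therefore gives the identity in property 3 for $f=\hat X_H$, and continuity gives it for all $f$. If $h\perp f_1,\dots,f_j$, then $Z_0h$ is centered and independent of $(U,\xi,Zf_1,\dots,Zf_j)$. This gives the second assertion of property 3.

Say that $x\Rightarrow f$ if for each $\delta>0$ some combination $P$ satisfies
$$\|f-\hat P\|<\delta,\qquad\limsup_n\mathbb P(\|x-P\|_n>\delta)<\delta.$$
The assertions about norms, laws and $\bar A$ pass from $P$ to $x$. For Lipschitz $\psi$, approximate $\psi(\hat P_1,\dots,\hat P_j)$ by the limit of a combination $Q$. Convergence in law and bounded moments give
$$\mathbb E\|\psi(P_1,\dots,P_j)-Q\|_n^2\to\|\psi(\hat P_1,\dots,\hat P_j)-\hat Q\|^2,$$
which proves the Lipschitz rule. A threshold indicator is squeezed between Lipschitz functions. Seed functions are handled by truncation, and $\zeta$ by Lemma A.1(e). ∎

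**Lemma A.3.** *The subsets, tests, score and prediction of a $D$-forest have limits in some $\mathcal H_t$.*

*Proof.* First, $\hat Af$ has no atoms when $f\in\mathcal H_t\setminus\mathcal H_{t-1}$. Indeed, let $f'\ne0$ be the component of $f$ orthogonal to $\mathcal H_{t-1}$. Then $Z_0f'$ is a nondegenerate Gaussian independent of $\hat Af-Z_0f'$.

Now proceed down each tree. At a source split with $d\ge1$, we have $n^{-d/2}\phi\Rightarrow\hat A^d(1_Sg)$. This limit is zero or atomless, so $s\neq0$ is not an atom.

At any other split the test is eventually constant outside $S$. Inside $S$, fix the value of the seed. For large $n$ the test is either constant, or has $d\ge3$ and compares $\zeta_d(v)$ in a fixed direction with a rational function of $\sqrt n$. That function has a limit in $[-\infty,\infty]$. Since $\hat\zeta_d$ is atomless and independent of $U$, the threshold rule applies after taking arctangents.

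The subsets, score and prediction are functions of finitely many tests. ∎

We use the same letter for a subset and its limiting event.

## Appendix B: Proofs of the Main Statements

### B.1 Proof of Theorem 4.1

Let $U^\circ$ be the seed coordinates used by the network. Define $\mathcal K_t$ and $\mathcal K$ like $\mathcal H_t$ and $\mathcal H$, with $U^\circ$ in place of $U$. By Lemma A.1(d), $\hat A\mathcal K\subset\mathcal K$, so the limit of the network lies in $\mathcal K$. We show that forests approximate every element of $\mathcal K$.

Let $\Pi$ be the projection onto $\mathcal K$. It is conditional expectation given $\mathcal G=\sigma(U^\circ,\xi,Z\mathcal K)$.

**Step 1: Averaging over trees.** We claim the following for all $t$ and all $f,f'\in\mathcal H_t$.

(i) $\mathbb E[f\mid N,\mathcal G]=\Pi f$.

(ii) If $f$ and $f'$ are built from disjoint sets of seed coordinates, apart from $U^\circ$, then $\langle f-\Pi f,f'-\Pi f'\rangle=0$.

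Statement (i) gives $\mathbb E_1(f-\Pi f)=0$. Since $f-\Pi f\perp\mathcal K$, it implies:

(iii) The residuals $Z(f-\Pi f)$ and the seed coordinates outside $U^\circ$ are jointly independent of $(N,\mathcal G)$.

The claims are trivial for $t=-1$. Assume them for $t-1$. An element of $\mathcal H_t$ is a function of $\mathcal G$-measurable variables and the variables in (iii) at level $t-1$. Integrating out the latter proves (i). By (ii) at level $t-1$, residuals built from disjoint coordinates are independent. So $f$ and $f'$ are conditionally independent given $(N,\mathcal G)$, which proves (ii).

Copies of $f$ on fresh coordinates have the same norm and projection, by symmetry. By (ii), the average of $M$ such copies is within $\|f\|/\sqrt M$ of $\Pi f$.

**Step 2: The chain.** Each split below uses the positive subset of the preceding split. Each $\omega$ is a fresh seed coordinate.

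Begin with one cycle split for each $d=3,\dots,D$.

- For odd $d$, use feature $\omega$ and threshold $n^{(d-1)/2}$. This keeps $\{\hat\zeta_d\,\omega>1\}$.
- For even $d$, use feature $1+n^{-1/2}\omega$ and threshold $\nu_dn^{d/2}$. This keeps $\{\hat\zeta_d>-\nu_d\omega\}$.

Call the resulting subset $S_0$, with $S_0=V$ when $D\le2$.

In round $j\ge1$, choose a bounded function $g_j$ of $U^\circ$ and the coordinates used so far, such that $\mathbb E[1_{S_{j-1}}g_j]\ne0$. Make two source splits of length one and threshold $\sqrt n$, with features $\omega_j$ and $g_j$:
$$\begin{aligned}e_j&=1_{S_{j-1}}\omega_j,& S_j'&=S_{j-1}\cap\{\hat Ae_j>1\},\\ f_j&=1_{S_j'}g_j,& S_j&=S'_j\cap\{\hat Af_j>1\}.\end{aligned}$$

By induction and property 3, $1_{S_{j-1}}$ is a function of the earlier coordinates, $\xi$, and the $Ze_i,Zf_i$ with $i<j$. The coordinate $\omega_j$ is centered and independent of $N$, $\xi$, the process $Z$ and the other coordinates. Hence $Re_j=0$ and $\mathbb E_1e_j=0$. For the same reason, $e_j$ is orthogonal to $\mathcal K$ and to all earlier $e_i,f_i$.

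Thus $\hat Ae_j=Ze_j$ is a nondegenerate centered Gaussian. It is independent of $N$, $U$, $\mathcal G$ and the earlier messages jointly. In particular,
$$h_j:=\Pi f_j=\mathbb P(Ze_j>1)\,\Pi(1_{S_{j-1}}g_j).\tag{1}$$

By property 3, $Rf_j$ is a linear combination of $e_j$ and the earlier $e_i,f_i$. The coefficient of $e_j$ is
$$b_j=\frac{\mathbb E[f_jZe_j]}{\|e_j\|^2}=\frac{\mathbb E[1_{S_{j-1}}g_j]\ \mathbb E[Ze_j\,1\{Ze_j>1\}]}{\|e_j\|^2}\ne0.$$
This is the echo. On $S'_j$ all earlier indicators equal one, so $e_i=\omega_i$ and $f_i=g_i$ there. Therefore
$$S_j=S_j'\cap\{Zf_j>\tau_j\},\qquad\tau_j=-b_j\omega_j+(\text{a function of earlier seed coordinates}).\tag{2}$$

**Step 3: Decoding.** Let $\mathcal M_j=L^2(\sigma(U^\circ,\xi,Zh_1,\dots,Zh_j))$. We claim that the functions $\Pi(1_{S_j}g)$ are dense in $\mathcal M_j$, as $g$ ranges over bounded functions of $U^\circ$ and the coordinates used so far.

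They belong to $\mathcal M_j$ by (iii). Suppose $F\in\mathcal M_j$ is orthogonal to all of them. Put
$$I=\prod_{i\le j}1\{Ze_i>1\},\qquad Y=(\hat\zeta,Zf_1,\dots,Zf_j).$$
By (2), $1_{S_j}=I\cdot1\{Y\in O(U)\}$, where $O(U)$ is a product of half-lines. In an odd-cycle coordinate the half-line has endpoint $1/\omega$ and points away from zero. The other half-lines point upward. The dependence in (2) is triangular with $b_i\neq0$. So, given $U^\circ$, the vector of endpoints has an almost everywhere positive density.

Write $F_u$ for $F$ with $U^\circ$ fixed at $u$. The seed is independent of $(\xi,Z)$ and $g$ is arbitrary. Hence, for almost every $u$,
$$\mathbb E[F_uI\,1\{Y\in O\}]=0$$
for almost every vector of endpoints. The coordinates of $Y$ have no atoms. By continuity and inclusion–exclusion, the same identity holds for every box whose odd-cycle sides avoid zero. The signed measure $\mathbb E[F_uI\,1\{Y\in\cdot\}]$ therefore vanishes.

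Write $Y=Y^\circ+Y'$ with $Y^\circ=(\hat\zeta,Zh_1,\dots,Zh_j)$. By (iii), $(I,Y')$ is independent of $\mathcal G$. For every real vector $\lambda$,
$$0=\mathbb E[F_uIe^{\lambda\cdot Y}]=\mathbb E[Ie^{\lambda\cdot Y'}]\ \mathbb E[F_ue^{\lambda\cdot Y^\circ}].$$
The first factor is positive, because the $Ze_i$ are independent and nondegenerate. Since $F_u$ is a function of $Y^\circ$, uniqueness of Laplace transforms gives $F_u=0$. This proves the claim.

**Step 4: Assembling the forest.** We show by induction on $t$ that any finite subset of $\mathcal K_t$ lies arbitrarily close to $\mathcal M_j$ for a suitable chain. For $t=0$ we have $\mathcal K_0=\mathcal M_0$.

Finitely many elements of $\mathcal K_{t+1}$ are approximated by Lipschitz functions of $U^\circ,\xi,Zk_1,\dots,Zk_q$, with $k_i\in\mathcal K_t$. Take a chain for which the $k_i$ are close to $\mathcal M_j$, and add $q$ rounds. The spaces $\mathcal M_j$ increase. By Step 3 and (1), we can make $h_{j+i}$ a positive multiple of a function close to $k_i$. A small perturbation of $g_{j+i}$ ensures the nonzero mean required in Step 2. Since $Z$ is bounded, this completes the induction.

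By Step 3 again, every element of $\mathcal K$ is close to some $\Pi(1_Sg)$, where $S$ ends a chain. We may take $g$ to be a finite combination of indicators $1_E(U)$.

A chain is realized by a complete binary tree that has the same split throughout each level. Each non-root node points to its parent. One last split with $d=0$ outputs $1_S1_E$. By Step 1, averaging copies of these trees approximates $\Pi(1_Sg)$. Property 4 turns closeness of limits into closeness in $\|\cdot\|_n$.

**The converse.** The closure of the set of network limits contains $\hat\zeta$ and the seed coordinates. It is closed under Lipschitz maps and under $\hat A$, and so contains $\mathcal H_0$. If it contains $\mathcal H_t$, then it contains $Zf=\hat Af-Rf$ for all $f\in\mathcal H_t$, and hence contains $\mathcal H_{t+1}$. Lemma A.3 finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Let $p_t$ be the projection of $N/\varepsilon$ onto $\mathcal H_t$, with $p_{-1}=0$. Then $\mathbb E_1f=\langle p_t,f\rangle$ on $\mathcal H_t$. Put $y_t=\kappa^2\|p_{t-1}\|^2$.

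By property 1, the two conditional laws of $(U,\xi,Z\mathcal H_{t-1})$ differ by a Gaussian shift of squared Cameron–Martin norm $s_t=y_t+\Gamma_D$. By the Neyman–Pearson lemma, the least error of a possibly randomized test in $\mathcal H_t$ is $\bar\Phi(\sqrt{s_t}/2)$.

Under $N=0$ the likelihood ratio $L$ has the law of $L_{s_t}$. Bayes' rule gives $p_t=L/(1-\varepsilon+\varepsilon L)$, whence
$$y_0=0,\qquad y_{t+1}=\kappa^2\Psi_\varepsilon(y_t+\Gamma_D).\tag{3}$$
The function $\Psi_\varepsilon$ is continuous and at most $1/\varepsilon$. It is nondecreasing, because its integrand is convex in $L_s$ and the $L_s$ are the marginals of a martingale. Hence $y_t\uparrow y_*$.

Lemma A.3 now gives the lower bound for forests. For the upper bound, take the optimal $\pm1$-valued test in $\mathcal H_t$ and approximate it in $L^2$ by a forest score, using Section B.1. The sign of the score agrees with the test except on an event of arbitrarily small probability. Now let $t\to\infty$.

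Plain networks have limits in the spaces $\mathcal H_t$ with $D=2$ and approximate all their elements. The same argument therefore applies, after clipping outputs to $[0,1]$. Finally, $\Gamma_3>0=\Gamma_2=\Gamma_1$ and $y_*$ is nondecreasing in $\Gamma_D$. This gives the strict inequality. ∎

### B.3 Proof of Corollary 4.3

Convexity gives $(1-\varepsilon+\varepsilon L)^{-1}\le1-\varepsilon+\varepsilon/L$, so $\Psi_\varepsilon(s)\le e^s$. By dominated convergence, $\Psi_\varepsilon(s)$ is jointly continuous at $\varepsilon=0$, where it equals $e^s$.

Each iterate in (3) is therefore bounded by, and converges to, the corresponding iterate of $y\mapsto\kappa^2e^{\Gamma_D}e^y$. These iterates diverge if $\kappa^2e^{1+\Gamma_D}>1$. Otherwise they stay at most $1$. In that case $\kappa^2\le1/e$ and $\Gamma_D<0.11$, so the error exceeds $\bar\Phi(0.53)>0.29$. ∎

### B.4 Proof of Lemma 4.4

Let $\mathcal L_0=L^2(\sigma(U))$, and let $\mathcal L_d$ be the closure of $\mathcal L_0+Z\mathcal L_{d-1}$. These are the closed spans of path diagrams, and Lemma A.1(d) gives $\hat A\mathcal L_{d-1}\subset\mathcal L_d$. Without pointers, the limiting prediction is thus a function of $U$, $\xi$ and $Z\mathcal L_{D-1}$.

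We claim that $(\mathbb E_1f)^2\le w_d\|f\|^2$ on $\mathcal L_d$, where $w_d=\sum_{i=0}^d\kappa^{2i}$. This is clear for $d=0$. For $f=g+Zf'$,
$$\mathbb E_1f=\mathbb Eg+\kappa\mathbb E_1f',\qquad\mathbb E_0f^2=\|g\|^2+\|f'\|^2.$$
Induction and Cauchy–Schwarz give $(\mathbb E_1f)^2\le w_d\mathbb E_0f^2$. Also $(\mathbb E_1f)^2\le w_d\mathbb E_1f^2$, since $w_d\ge1$. Averaging over $N$ proves the claim.

The Gaussian shift in Section B.2 thus has squared norm at most $\Gamma_D+\kappa^2w_{D-1}$. ∎

### B.5 Proof of Theorem 4.5

**The filter.** We use a chain of the kind considered by Dekel, Gurel-Gurevich and Peres. Let $S_0$ consist of the vertices on which $q$ given coins equal $1$ and $\zeta_3>\tau$. For $D=1$ omit the last test and read $\tau=-\infty$. Note that $\hat\zeta_3=\xi_3$. For $\lambda>0$ and fresh coins $\omega_j\in\{0,1\}$, put
$$f_j=1_{S_j}\omega_j,\qquad S_{j+1}=S_j\cap\{\hat Af_j>\lambda\}\cap\{\omega_j=0\}.$$
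The $f_j$ have disjoint supports. By property 3, $Rf_j$ vanishes on $S_j$, so $\hat A$ may be replaced by $Z$ in this definition.

Trees output each $f_i$ and each test $1\{\hat Af_j>s\}$ with $s\neq0$. Forests therefore approximate $Zf_j=\hat Af_j-Rf_j$ in $L^2$. They also approximate $Zf$ for any finite combination $f\ne0$ of vectors from such chains. Their optimal error is thus at most
$$\bar\Phi\big(\kappa|\mathbb E_1f|/(2\|f\|)\big).\tag{4}$$

For finitely many chains, the means and covariances in property 1 are computed recursively from Gaussian orthant probabilities. All variances are positive, so these parameters extend continuously to $\varepsilon=0$. It suffices to make the ratio in (4) arbitrarily large there.

At $\varepsilon=0$ we have $\mathbb E=\mathbb E_0$, and we define $\mathbb E_1$ level by level through the shifts in property 1. By induction it has a square-integrable Cameron–Martin density on each $\mathcal H_t$, so it is continuous there. Let $\mathcal S_j\subset\mathcal H_j$ be the closed span of all chain vectors of index at most $j$. Step 1 of Section B.1, with $U^\circ$ empty, gives $\Pi f_j\in\mathcal S_j$.

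**The limit of a thin filter.** Put
$$w=\frac{1\{\xi_3>\tau\}}{\mathbb P_0(\xi_3>\tau)},\qquad\mathcal E(h)=e^{Zh-\|h\|^2/2},\qquad\eta_j=\|f_j\|\le2^{-q/2}.$$
We claim that, as $q\to\infty$,
$$\rho_j^{(q)}:=\Pi f_j/\eta_j^2\ \longrightarrow\ \rho_j:=w\,\mathcal E\Big(\lambda\sum_{i<j}\rho_i\Big)\quad\text{in }L^2.\tag{5}$$
For $j=0$ both sides equal $w$. Assume (5) for smaller indices, and write $\eta=\operatorname{diag}(\eta_i)_{i<j}$.

The vector $(Zf_i/\eta_i)_{i<j}$ is standard normal. Given $\mathcal G$, it has mean $\eta x$ and covariance $\Sigma=\mathrm{Id}-\eta M\eta$. Here $x_i=Z\rho_i^{(q)}$, and $M$ is the Gram matrix of the $\rho_i^{(q)}$. Put $M'=M(\mathrm{Id}-\eta^2M)^{-1}$, which is positive semidefinite for large $q$. At a point $z$, with $y=\eta z$, the ratio of the conditional density to the standard one is
$$(\det\Sigma)^{-1/2}\exp\Big(y\cdot x-\tfrac12|\eta x|^2-\tfrac12(y-\eta^2x)^{\mathsf T}M'(y-\eta^2x)\Big).$$
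Now $\rho_j^{(q)}$ is $w$ times the average of this ratio over a standard normal $z$ conditioned on $y_i>\lambda$ for all $i$. Under this conditioning, $y_i-\lambda$ is stochastically at most $\eta_i|G|$. So the ratio converges in probability to $\mathcal E(\lambda\sum_{i<j}\rho_i)$. For large $q$ it is at most $2e^{y\cdot x}$, which is bounded in $L^4$. This proves (5), and hence $\rho_j\in\mathcal S_j$.

**Extrapolation to $-1$ rounds.** For an unlabeled rooted tree $T$, let $T'$ range over the subtrees at the children of its root. Define, with colons denoting the Wick product,
$$\Theta_T=w:\!\prod_{T'}Z\Theta_{T'}\!:\,,\qquad\Omega_T(j)=\prod_{T'}\sum_{i=0}^{j-1}\Omega_{T'}(i).$$
By induction, the $\Theta_T$ are orthogonal and
$$\|\Theta_T\|^2=|\mathrm{Aut}\,T|\,\|w\|^{2|T|},\qquad\mathbb E_1\Theta_T=\kappa^{|T|-1}(\mathbb E_1w)^{|T|}.$$
Substituting $\mathcal E(h)=\sum_r:\!(Zh)^r\!:/r!$ into (5) gives
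$$\rho_j=\sum_T\lambda^{|T|-1}\,\Omega_T(j)\,\frac{\Theta_T}{|\mathrm{Aut}\,T|}.$$
This lies in $\mathcal S_j$ for every $\lambda>0$. Pairing with $\mathcal S_j^\perp$ shows that each coefficient of the power series does too.

The function $\Omega_T$ is a polynomial of degree $|T|-1$. For any polynomial $p$, the polynomial $\sum_{i=0}^{j-1}p(i)$ takes the value $-p(-1)$ at $j=-1$. Hence $\Omega_T(-1)=(-1)^{|T|-1}$, an instance of the reciprocity of order polynomials (Stanley 1972). Interpolating from $j=0,\dots,m-1$ yields
$$t_m:=\sum_{|T|=m}\frac{\Theta_T}{|\mathrm{Aut}\,T|}\in\mathcal S_{m-1}.$$
Cayley's formula gives $\sum_{|T|=m}1/|\mathrm{Aut}\,T|=m^{m-1}/m!$. Therefore
$$\frac{\kappa^2(\mathbb E_1t_m)^2}{\|t_m\|^2}=\frac{m^{m-1}}{m!}(\kappa^2\chi)^m,\qquad\chi=\frac{\mathbb P_1(\xi_3>\tau)^2}{\mathbb P_0(\xi_3>\tau)}.$$
This tends to infinity when $e\kappa^2\chi>1$, and then (4) can be made arbitrarily small.

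For $\tau=-\infty$ we have $\chi=1$, which proves the first assertion. For the second, take $\kappa=e^{-1/2}$. As $\tau\to-\infty$, the ratio $\mathbb P_1(\xi_3\le\tau)/\mathbb P_0(\xi_3\le\tau)$ tends to zero. Fix $\tau$ for which it is below $1/2$. Then $\chi>1$, and by continuity $e\kappa^2\chi>1$ throughout a neighborhood of $\kappa=e^{-1/2}$. ∎
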